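\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{\textbf{Exact Convergence Regions and a Tight Convex Rate for\\ Curvature-Scaled Sharpness-Aware Minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

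\begin{abstract}
\noindent
Curvature-Scaled Sharpness-Aware Minimization (CS-SAM) divides its perturbation parameter $\rho$ and its step parameter $\gamma$ by a local curvature bound. Oikonomou and Loizou proved that it converges under $(L_0,L_1)$- and $(H_0,H_1)$-smoothness for parameters in a region with $\rho<\log2$. We determine exactly which parameters guarantee convergence, in all six settings of their theorems. The step condition is $\gamma(1+\rho)<2$ in every setting. On nonconvex objectives the perturbation threshold is $1$ for the gradient-dependent scale and $\pi/4$ for the loss-dependent scale. Above these thresholds the method can cycle for every step size, even under the Polyak--\L{}ojasiewicz condition. On convex objectives every $\rho\ge0$ is allowed, and we remove from the known rates a factor that can be exponential in the initial distance $R$ to a minimizer. For the loss-dependent scale and $\gamma(1+\rho)\le1$, we prove that the worst-case number of iterations to reach a small gap $\eps$ is
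\[
\Theta\Bigl(\gamma^{-1}\bigl(R^2+\rho R\min\{R,H_1^{-1/2}\}\bigr)\bigl(H_0/\eps+H_1\bigr)\Bigr),
\]
with absolute constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sharpness-Aware Minimization (SAM) takes each descent step with a gradient evaluated at a nearby point of higher loss \citep{foret2021}. The size of this perturbation is what distinguishes it from gradient descent, so it is natural to ask how large the perturbation may be. We study this question for the problem
\[
\min_{x\in\R^d}f(x),\qquad f_\star:=\inf f>-\infty,\qquad \Delta(x):=f(x)-f_\star,
\]
where $f$ is twice continuously differentiable and satisfies, for all $x$, one of the bounds
\begin{align}
\norm{\nabla^2f(x)}&\le M_L(x):=L_0+L_1\norm{\nabla f(x)},\label{eq:L}\\
\norm{\nabla^2f(x)}&\le M_H(x):=H_0+H_1\Delta(x).\label{eq:H}
\end{align}
Here $L_0,H_0>0$ and $L_1,H_1\ge0$. Condition \eqref{eq:L} is the $(L_0,L_1)$-smoothness of \citet{zhang2020}, and \eqref{eq:H} is $(H_0,H_1)$-smoothness \citep{alimisis2025,vaswani2025}.

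\medskip\noindent
\citet{ol2026} showed that SAM and its unnormalized variant (USAM) can fail under these conditions, and proposed Curvature-Scaled SAM. For $M\in\{M_L,M_H\}$, write $V:=\nabla f/M$ for the \emph{scaled gradient}. Their method is
\begin{equation}
y_t=x_t+\rho V(x_t),\qquad x_{t+1}=x_t-\gamma V(y_t),
\tag{CS-SAM}
\end{equation}
with $\rho\ge0$ and $\gamma>0$. Their Theorems~3.1 and~3.2 give nonconvex, convex and Polyak--\L{}ojasiewicz (PL) rates for each scale, provided that
\[
\chi(\rho,\gamma):=2-e^\rho-e^{3\rho}\,\frac{e^\gamma-1-\gamma}{\gamma}>0 .
\]
This forces $\rho<\log2$ and $\gamma<1.26$. The convex rates need a second condition, which forces $\gamma<0.78$.

\medskip\noindent
These restrictions have two sources. One is the requirement that $\nabla f(y_t)$ approximate $\nabla f(x_t)$ with relative error below one. The other is a descent inequality that pays for exponential growth of the curvature along the step. We show that both can be avoided, and we follow the method up to the parameters at which it really fails.

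\subsection{Main Contributions}

\paragraph{$\diamond$ Exact convergence regions.}
For both scales and all three function classes, we find the set of pairs $(\rho,\gamma)$ for which CS-SAM always converges, including its boundary (Corollary~\ref{cor:regions}). Theorems~\ref{thm:L} and~\ref{thm:H} give explicit rates throughout these sets.

\paragraph{$\diamond$ Periodic orbits above the thresholds.}
Once $\rho$ exceeds the nonconvex threshold, neither a smaller step nor the PL condition restores convergence. Theorem~\ref{thm:cycle} constructs a PL objective on $\R^3$ on which the iterates are periodic.

\paragraph{$\diamond$ A descent analysis that allows large gradient errors.}
The classical descent lemma holds with the local constant $M(x)$ wherever it predicts a decrease (Lemma~\ref{lem:descent}). We combine it with an alignment inequality for the scaled gradients (Theorem~\ref{thm:align}), which on convex objectives holds for every $\rho$.

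\paragraph{$\diamond$ Faster convex rates and a matching lower bound.}
Let $\Delta_0$ be the initial gap and $R$ the initial distance to a minimizer. For fixed $(\rho,\gamma)$, we improve the term $L_1R\Delta_0/\eps$ in the known iteration bound to $L_1R\log(\Delta_0/\eps)$, and the term $H_1R^2\Delta_0/\eps$ to $H_1R^2$. For the loss scale and $\gamma(1+\rho)\le1$, Theorem~\ref{thm:lower} shows that our bound is tight in all parameters, including $\rho$.

\medskip\noindent
Table~\ref{tab:regions} compares the parameter regions.

\begin{table}[ht]
\centering
\caption{Parameters for which CS-SAM converges. The conditions in the last two rows are necessary and sufficient.}
\label{tab:regions}
\small
\begin{tabular}{lcccc}
\toprule
&Step condition&Nonconvex&Convex&PL\\
\midrule
\citet{ol2026}&$\chi>0$ (stricter if convex)&$\rho<\log2$&$\rho<\log2$&$\rho<\log2$\\
\midrule
This paper, $M=M_L$&$\gamma(1+\rho)<2$&$\rho<1$&all $\rho\ge0$&$\rho\le1$\\
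This paper, $M=M_H$&$\gamma(1+\rho)<2$&$\rho\le\pi/4$&all $\rho\ge0$&$\rho\le\pi/4$\\
\bottomrule
\end{tabular}
\end{table}

\section{From periodic orbits to a sharp descent inequality}
\label{sec:descent}

We first locate the parameters at which CS-SAM fails, and then prove a descent inequality that reaches them. Recall that $f$ satisfies the \emph{$\mu$-PL condition}, for $\mu>0$, if $\norm{\nabla f(x)}^2\ge2\mu\Delta(x)$ for all $x$. The proofs are in Appendix~\ref{app:descent}.

\subsection{The failures of CS-SAM}

The first two obstructions are elementary. Let $L$ stand for $L_0$ or $H_0$, according to the scale. The scale is the constant $L$ when $L_1=0$, respectively $H_1=0$.

\begin{proposition}
\label{prop:fail}
\leavevmode
\begin{enumerate}[(i)]
\item Let $f(x)=Lx^2/2$. If the scale is constant and $\gamma(1+\rho)\ge2$, then $|x_t|\ge|x_0|$ for all $t$. If it is not constant and $\gamma(1+\rho)>2$, then CS-SAM has a nonzero two-cycle.
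\item If the scale is constant and $\rho=1$, then for some $f$ on $\R$, bounded below and with $|f''|\le L$, CS-SAM has a nonstationary fixed point for every $\gamma$.
\end{enumerate}
\end{proposition}

For a constant scale, item (i) is the instability threshold of USAM found by \citet{dai2023}. The main obstruction is different and does not depend on the step. For $D\ge0$ define
\begin{equation}
u(D):=\sqrt{1-\frac{H_0^2}{(H_0+H_1D)^2}},\qquad
\rho_H(D):=\frac{\arctan u(D)}{u(D)},
\label{eq:rhoH}
\end{equation}
with $\rho_H(D):=1$ if $u(D)=0$. When $H_1>0$, the function $\rho_H$ decreases strictly from $1$ and tends to $\pi/4$ as $D\to\infty$.

\begin{theorem}[Periodic orbits]
\label{thm:cycle}
Fix the constants of the scale, $\gamma>0$ and $\bar\Delta>0$. Suppose that $M=M_L$ and $\rho>1$, or that $M=M_H$ and $\rho>\rho_H(\bar\Delta)$. Then there is a smooth $f:\R^3\to\R$ that satisfies \eqref{eq:L}, respectively \eqref{eq:H}, and the $\mu$-PL condition for some $\mu>0$, on which CS-SAM has a periodic orbit of nonstationary points with gaps below $\bar\Delta$.
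\end{theorem}

The arctangent comes from the ascent ray. The slope along this ray falls fastest when $f''=-(H_0+H_1\Delta)$. The loss then follows a sinusoid, and $\rho_H$ is the smallest parameter that can carry the perturbed point to its crest.

\subsection{Local descent and alignment}

Our first tool says that the quadratic model at $x$ is a valid upper bound on the whole ball where it lies below $f(x)$.

\begin{lemma}[Local descent lemma]
\label{lem:descent}
Assume \eqref{eq:L} with $M=M_L$, or \eqref{eq:H} with $M=M_H$. For $x,z\in\R^d$ put $q(z):=\ip{\nabla f(x)}{z-x}+\frac12M(x)\norm{z-x}^2$. If $q(z)<0$, then $f(z)\le f(x)+q(z)$.
\end{lemma}

Our second tool places the next iterate in that ball.

\begin{theorem}[Alignment]
\label{thm:align}
Assume \eqref{eq:L} with $M=M_L$, or \eqref{eq:H} with $M=M_H$. Let $v:=\norm{V(x)}>0$, $y:=x+\rho V(x)$ and $P:=\ip{V(x)}{V(y)}$. Then
\begin{equation}
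f(y)\ge f(x),\qquad \norm{V(y)}^2\le(1+\rho)P,\qquad P\ge\alpha v^2
\label{eq:align}
\end{equation}
in each of the following cases.
\begin{enumerate}[(a)]
\item $M=M_L$ and $\rho\le1$. Here $\alpha=1-\rho$.
\item $M=M_H$, $H_1>0$, and $\rho u\le\arctan u$ for $u:=\sqrt{H_1}\,v$. Here $\alpha=\tan(\arctan u-\rho u)/u$.
\item $f$ is convex and $\rho\ge0$ is arbitrary. Here $\alpha=(1+\rho L_1^2v^2/4)^{-1}$ for $M_L$ and $\alpha=(1+\rho H_1v^2)^{-1}$ for $M_H$.
\end{enumerate}
In these cases, if $\theta:=1-\gamma(1+\rho)/2$ is positive, then
\begin{equation}
f\bigl(x-\gamma V(y)\bigr)\le f(x)-\gamma\theta M(x)P.
\label{eq:step}
\end{equation}
\end{theorem}

The middle inequality in \eqref{eq:align} is an equality for $Lx^2/2$ with the constant scale. Neither model of curvature growth worsens it, which is why the step condition is the same in all six settings.

\section{Convergence rates}
\label{sec:rates}

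We state one theorem for each scale, followed by the exact regions and the lower bound. The proofs are in Appendix~\ref{app:rates}.

\paragraph{Constants.}
Write $\Delta_t:=\Delta(x_t)$, and let $0<\eps<\Delta_0$ and $T\ge1$. In the convex statements, $x_\star$ is a minimizer and $R:=\norm{x_0-x_\star}$. For $\gamma(1+\rho)<2$ set
\[
\theta:=1-\frac{\gamma(1+\rho)}2,\qquad K:=\frac{1+\rho}{\theta}.
\]
We read $H_1^{-1/2}$ as $+\infty$ when $H_1=0$.

\subsection{\texorpdfstring{The gradient scale: $M=M_L$}{The gradient scale}}

\begin{theorem}
\label{thm:L}
Assume \eqref{eq:L}, and run CS-SAM with $M=M_L$ and $\gamma(1+\rho)<2$.
\begin{enumerate}[(i)]
\item \textit{(Nonconvex rate)} If $\rho<1$, then with $c:=\gamma\theta(1-\rho)$,
\[
\min_{0\le t<T}\norm{\nabla f(x_t)}^2\le\biggl(\sqrt{\frac{L_0\Delta_0}{cT}}+\frac{L_1\Delta_0}{cT}\biggr)^2 .
\]
\item \textit{(Convex rate)} Let $f$ be convex with a minimizer, and let $\rho\ge0$ be arbitrary. Then $\bar R:=\sup_t\norm{x_t-x_\star}\le(2K-1)R$, and $\Delta_T\le\eps$ whenever
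\[
T\ge\frac1{\gamma\theta}\biggl(\frac{L_0\bar R^2}{\eps}+\Bigl(1+\frac\rho4\Bigr)L_1\bar R\log\frac{\Delta_0}\eps\biggr).
\]
\item \textit{(PL rate)} If $f$ is $\mu$-PL and $\rho\le1$, then $\Delta_T\le\eps$ whenever
\[
T\ge\frac K\gamma\biggl(\frac{L_0}{2\mu}\log\frac{\Delta_0}\eps+L_1\sqrt{\frac{2\Delta_0}\mu}\biggr).
\]
\end{enumerate}
\end{theorem}

The PL bound stays finite at $\rho=1$, although periodic orbits exist for every $\rho>1$.

\paragraph{Comparison with earlier rates.}
The convex bound of \citet{ol2026} requires on the order of $(L_0R^2+L_1R\Delta_0)/\eps$ iterations. In item (ii) the initial gap enters only through a logarithm. For every fixed $(\rho,\gamma)$, this is the order that \citet{vankov2025} and \citet{lobanov2024} obtained for the unperturbed method.

\subsection{\texorpdfstring{The loss scale: $M=M_H$}{The loss scale}}

With the notation \eqref{eq:rhoH}, put $u_0:=u(\Delta_0)$ and $\alpha_H:=\tan(\arctan u_0-\rho u_0)/u_0$, where $\alpha_H:=1-\rho$ if $u_0=0$. For $\rho\le\rho_H(\Delta_0)$ we have $\alpha_H\ge\rho_H(\Delta_0)-\rho$.

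\begin{theorem}
\label{thm:H}
Assume \eqref{eq:H}, and run CS-SAM with $M=M_H$ and $\gamma(1+\rho)<2$.
\begin{enumerate}[(i)]
\item \textit{(Nonconvex rate)} If $\rho<\rho_H(\Delta_0)$, and in particular if $\rho\le\pi/4$, then
\[
\min_{0\le t<T}\norm{\nabla f(x_t)}^2\le\frac{(H_0+H_1\Delta_0)\Delta_0}{\gamma\theta\alpha_HT}.
\]
\item \textit{(Convex rate)} Let $f$ be convex with a minimizer, and let $\rho\ge0$ be arbitrary. Then $\Delta_T\le\eps$ whenever
\[
T\ge\frac{R^2+(K-1)R\min\{R,2H_1^{-1/2}\}}{2\gamma}\Bigl(\frac{H_0}\eps+H_1\Bigr).
\]
\item \textit{(PL rate)} If $f$ is $\mu$-PL and $\rho\le\rho_H(\Delta_0)$, then $\Delta_T\le\eps$ whenever
\[
T\ge\frac{Ke^\rho}{2\gamma\mu}\Bigl(H_0\log\frac{\Delta_0}\eps+H_1\Delta_0\Bigr).
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:cycle}, the threshold $\rho_H$ is sharp for each choice of $H_0$, $H_1$ and of the bound on the initial gap.

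\paragraph{Comparison with earlier rates.}
In the convex and PL bounds of \citet{ol2026}, the term that depends on $\eps$ is multiplied by $H_0+H_1\Delta_0$, where ours has $H_0$. The ratio of the two is $\cosh(\sqrt{H_1}R)$ for $f(x)=(H_0/H_1)\cosh(\sqrt{H_1}x)$. For $\rho=0$, bounds of the same form as (ii) and (iii) are due to \citet{alimisis2025}. Their convex bound is $40R^2(H_0/\eps+H_1)$, and item (ii) with $\rho=0$ and $\gamma=1$ replaces $40$ by $1$.

\begin{remark}
\label{rem:compare}
The larger region costs nothing in the constants. If $\chi(\rho,\gamma)>0$, then $\theta>0$ and all our conditions on $\rho$ hold. The descent coefficient $\gamma e^{-\rho}\chi$ of \citet{ol2026} is then at most each of our coefficients $\gamma\theta(1-\rho)$, $\gamma\theta\alpha_H$ and $\gamma e^{-\rho}/K$.

They also allow $H_0=0$ for nonconstant $f$. In that case $M_H>0$ everywhere and there is no minimizer. Items (i) and (iii) of Theorem~\ref{thm:H} hold for $\rho<\pi/4$, with $u_0=1$ and the same proof.
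\end{remark}

\subsection{Sharpness of the guarantees}

Call $(\rho,\gamma)$ \emph{convergent} for a scale and a function class if CS-SAM succeeds for all dimensions, all constants of the scale, all objectives in the class and all starting points. Success means $\inf_t\norm{\nabla f(x_t)}=0$ for the nonconvex class. It means $\Delta_t\to0$ for the PL class and for convex objectives with a minimizer.

\begin{corollary}[Exact regions]
\label{cor:regions}
A pair $(\rho,\gamma)$ is convergent if and only if it satisfies the corresponding conditions in the last two rows of Table~\ref{tab:regions}.
\end{corollary}

On convex objectives a large perturbation forces a small step. It has a second cost as well: it can first push the iterates far from the minimizer. The next theorem shows that Theorem~\ref{thm:H}(ii) measures this cost correctly.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $H_0,R,\gamma>0$, $H_1,\rho\ge0$ and $0<\eps\le10^{-5}H_0R^2$, and put
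\[
N:=\frac{R^2+\rho R\min\{R,H_1^{-1/2}\}}{\gamma}\Bigl(\frac{H_0}\eps+H_1\Bigr).
\]
There are a convex $f:\R^2\to\R$ satisfying \eqref{eq:H}, with unique minimizer $x_\star$, and a point $x_0$ with $\norm{x_0-x_\star}\le R$, such that CS-SAM with $M=M_H$ has $\Delta_t>\eps$ for all $t\le10^{-6}N$.
\end{theorem}

If $\gamma(1+\rho)\le1$, then $K-1\le1+2\rho$, and Theorem~\ref{thm:H}(ii) gives $\Delta_T\le\eps$ for $T\ge2N$. The worst-case complexity of the method is therefore $\Theta(N)$.

\section{Conclusion}

We determined the parameters for which CS-SAM is guaranteed to converge under both generalized smoothness models, proved rates on the whole of each region, and found its convex complexity for the loss scale. Our lower bound does not address the other five rates, nor the dependence on $\theta$ as $\theta\to0$. The analysis is deterministic, and the exact regions for minibatch curvature scales remain open.

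\newpage
\appendix
\part*{Supplementary Material}

Appendix~\ref{app:related} discusses related work and the origin of our tools. Appendix~\ref{app:lemmas} contains three auxiliary lemmas. Appendices~\ref{app:descent} and~\ref{app:rates} prove the results of Sections~\ref{sec:descent} and~\ref{sec:rates}.

\section{Further Related Work}
\label{app:related}

\paragraph{USAM under classical smoothness.}
With a constant scale, CS-SAM is USAM. Its convergence for $\rho<1$ and small steps is known \citep{af2022,khanh2024,adly2026}. The step limit $2/(1+\rho)$ is also the familiar one for gradients with relative error $\rho<1$; see \citet{vg2025}. \citet{af2022} observed that convexity aligns the two gradients whatever the perturbation. Our contribution concerns variable scales, where the two gradients are divided by different numbers and the threshold on $\rho$ depends on the curvature model.

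\paragraph{Cycles and spurious fixed points.}
\citet{bartlett2022} analyzed two-cycles of fixed-radius SAM, and \citet{park2025} studied nonstationary points at which the perturbed gradient vanishes. The proof of Theorem~\ref{thm:cycle} starts from such a point. It turns the point into a periodic orbit, which makes it possible to remove all nonoptimal critical points.

\paragraph{Descent under generalized smoothness.}
\citet{gorbunov2025} and \citet{vankov2025} analyzed the case $\rho=0$ through exponential upper models. \citet{oqlp2025} treated the same update as a nonlinearly preconditioned gradient method, with a nonquadratic upper model that permits step multipliers below $2$. The Lipschitz continuity of $\nabla f/M_L$, and the idea of deriving descent from a Lipschitz preconditioned gradient, belong to that line of work. In Lemma~\ref{lem:descent} we apply the idea to clipping at the current gradient norm, which yields a quadratic model with constant $M_L(x)$. Accelerated methods have better convex rates than CS-SAM \citep{vankov2025,lobanov2026}; Theorem~\ref{thm:lower} is a bound for CS-SAM only.

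\section{Auxiliary lemmas}
\label{app:lemmas}

\paragraph{Conventions.}
A stationary point is fixed by CS-SAM, and the inequalities \eqref{eq:align} and \eqref{eq:step} are trivial there. When $H_1=0$, the scale $M_H$ is the scale $M_L$ with constants $(H_0,0)$, so statements about $M_L$ apply to it.

\begin{lemma}[{\citealp{ol2026}, Proposition~2.4(ii) and Lemma~B.7}]
\label{lem:known}
Under \eqref{eq:L}, $M_L(y)\le M_L(x)e^{L_1\norm{y-x}}$ for all $x,y$. Under \eqref{eq:H}, $\norm{\nabla f(x)}^2\le2H_0\Delta(x)+H_1\Delta(x)^2$ for all $x$.
\end{lemma}

For $M=M_H$, multiplying the second bound by $H_1/M_H(x)^2$ gives
\begin{equation}
\sqrt{H_1}\norm{V(x)}\le u(\Delta(x))\le1 .
\label{eq:Vbound}
\end{equation}

\begin{lemma}
\label{lem:lip}
Assume \eqref{eq:L}. Then $V=\nabla f/M_L$ is $1$-Lipschitz. If $\Pi$ is the projection onto the ball of radius $G>0$ about the origin, then $\Pi\circ\nabla f$ is $(L_0+L_1G)$-Lipschitz.
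\end{lemma}

\begin{proof}
The map $g\mapsto g/(L_0+L_1\norm g)$ is $C^1$. Its Jacobian is symmetric, with eigenvalues $1/(L_0+L_1\norm g)$ and $L_0/(L_0+L_1\norm g)^2$. By the chain rule, the Jacobian of $V$ has norm at most $\norm{\nabla^2f}/M_L\le1$.

Let $g(s)$ be the gradient along a unit-speed segment, so that $\norm{g'}\le L_0+L_1\norm g$. The curve $\Pi\circ g$ is Lipschitz; consider a point where it is differentiable. If $\norm g\le G$ there, its speed is at most $\norm{g'}\le L_0+L_1G$, because $\Pi$ is nonexpansive. Otherwise it equals $Gg/\norm g$ nearby, and its speed is at most $G\norm{g'}/\norm g\le L_0+L_1G$. Integrating the speed proves the claim.
\end{proof}

\begin{lemma}
\label{lem:seq}
Let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing. Let $(\Delta_t)$ be nonnegative and nonincreasing, with $\Delta_{t+1}\le\Delta_t-\varphi(\Delta_t)$ whenever $\Delta_t>0$. Then $\Delta_T\le\eps$ for $T\ge\int_\eps^{\Delta_0}dz/\varphi(z)$.
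\end{lemma}

\begin{proof}
If $\Delta_T>\eps$, then $\int_{\Delta_{t+1}}^{\Delta_t}dz/\varphi(z)\ge1$ for each $t<T$. Summing gives $T<\int_\eps^{\Delta_0}dz/\varphi(z)$.
\end{proof}

\section{\texorpdfstring{Proofs for Section~\ref{sec:descent}}{Proofs for Section 2}}
\label{app:descent}

\subsection{The counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(i) For a constant scale, $x_{t+1}=(1-\gamma(1+\rho))x_t$. Otherwise $V$ is odd, continuous and bounded, with $V(x)/x\to1$ as $x\to0$. The update map $U$ is then odd and continuous. The ratio $U(x)/x$ tends to $1-\gamma(1+\rho)<-1$ as $x\downarrow0$ and to $1$ as $x\to\infty$. Hence $U(x)=-x$ for some $x>0$, and $\pm x$ is a two-cycle.

(ii) Let $f(0)=f'(0)=0$ and $f''(x)=L\min\{1,\max\{-1,|x|-2\}\}$. This function is bounded below. For $0<|x|\le1$ we have $V(x)=-x$, so $y=0$ and $V(y)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
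For the loss scale we may assume $H_1>0$. Put $(A_0,A_1):=(L_0,0)$ for the gradient scale and $(A_0,A_1):=(H_0,H_1)$ for the loss scale. We construct $f$ with minimum $0$ and $\norm{\nabla^2f}\le A_0+A_1f$, which implies the required curvature bound. All scaled gradients below use the given scale, with $f_\star=0$.

\medskip\noindent\emph{Step 1: a fixed point on the line.}
For $D\in(0,\bar\Delta)$, define a $C^1$ function $h_0$ in four pieces. It vanishes on $(-\infty,0]$. It solves $h_0''=A_0+A_1h_0$ until it reaches the value $D$, at a point $a_1$. It then solves $h_0''=-(A_0+A_1h_0)$ until its derivative vanishes, at a point $a_2$. It is constant afterwards. Integration gives $h_0'(a_1)^2=2A_0D+A_1D^2$.

Let $V_0$ be the scaled gradient of $h_0$, and let $Y_0(a):=a+\rho V_0(a)$. We claim that $D$ can be chosen so that
\begin{equation}
Y_0(a_1)>a_2,\qquad Y_0'(a_1+)<0 .
\label{eq:overshoot}
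\end{equation}
For the gradient scale put $M_1:=L_0+L_1\sqrt{2L_0D}$. Then
\[
a_2-a_1=h_0'(a_1)/L_0,\qquad V_0(a_1)=h_0'(a_1)/M_1,\qquad V_0'(a_1+)=-L_0^2/M_1^2 .
\]
Thus \eqref{eq:overshoot} holds if $\rho L_0^2>M_1^2$, which is true for small $D$.

For the loss scale, $\sqrt{H_1}V_0(a_1)=u(D)$, and $V_0'=-1-H_1V_0^2$ on $(a_1,a_2)$. Hence $\sqrt{H_1}(a_2-a_1)=\arctan u(D)$. Choose $D$ so close to $\bar\Delta$ that $\rho>\rho_H(D)$. This gives the first inequality in \eqref{eq:overshoot}. The second follows from $\rho_H(D)\ge1/(1+u(D)^2)$.

Fix $a_*\in(a_1,a_2)$ so close to $a_1$ that $h_0(a_*)<\bar\Delta$, $Y_0(a_*)>a_2$ and $Y_0'(a_*)<0$. For $\tau\in(0,1/2]$, let $h$ be $1-\tau$ times the convolution of $h_0$ with a smooth probability density supported in $[-\tau,\tau]$. Then $h$ is smooth and nonnegative, and $h$ and $h'$ are bounded. Since $h_0'$ is Lipschitz and $|h_0''|\le A_0+A_1h_0$ almost everywhere,
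\[
|h''|\le(1-\tau)A_0+A_1h .
\]
Let $Y$ be the perturbation map of $h$. As $\tau\to0$, $h\to h_0$ in $C^2$ near $a_*$, and $h$ is constant on $[a_2+\tau,\infty)$. We can therefore fix $\tau$ so that $h(a_*)<\bar\Delta$, $h'(a_*)>0$, $\omega:=-Y'(a_*)>0$, and $h$ equals a constant $h_\infty>0$ near $Y(a_*)$.

\medskip\noindent\emph{Step 2: a periodic orbit in the plane.}
Put $x^\circ:=(a_*,0)$, $y^\circ:=(Y(a_*),0)$ and $M^\circ:=A_0+A_1h_\infty$. For an integer $n\ge3$ and $\phi:=2\pi/n$, define the $n$-periodic sequences
\[
\xi_t:=(\cos t\phi,\ \sqrt\omega\sin t\phi),\qquad w_t:=(-\omega\cos t\phi,\ \sqrt\omega\sin t\phi).
\]
The angle addition formulas give $\xi_t-\xi_{t+1}=Jw_t$ for the symmetric matrix
\[
J:=\begin{pmatrix}-(1-\cos\phi)/\omega&\sin\phi/\sqrt\omega\\ \sin\phi/\sqrt\omega&1-\cos\phi\end{pmatrix}.
\]
The points $w_t$ lie on an ellipse that does not depend on $n$. Fix a smooth, compactly supported $\zeta$ equal to $1$ near this ellipse, and put $Q(w):=M^\circ\zeta(w)\ip{Jw}{w}/(2\gamma)$. Since $J\to0$ as $n\to\infty$, we can fix $n$ so that $\norm{\nabla^2Q}\le A_0/4$ everywhere.

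For small $\delta>0$ set
\[
f_1(z):=h(z_1)+\delta^2Q\bigl((z-y^\circ)/\delta\bigr),\qquad x_t:=x^\circ+\delta\xi_t,\qquad d_t:=(x_t-x_{t+1})/\gamma .
\]
Near $x^\circ$ we have $f_1(z)=h(z_1)$. As $\delta\to0$, the perturbed point of $x_t$ is therefore $y_t=y^\circ+\delta w_t+o(\delta)$, and
\[
f_1(y_t)=h_\infty+O(\delta^2),\qquad \nabla f_1(y_t)=M^\circ d_t+o(\delta).
\]
The update sends $x_t$ exactly to $x_{t+1}$ if the value at $y_t$ is $f_1(y_t)$ and the gradient there is
\[
G_t:=\frac{L_0d_t}{1-L_1\norm{d_t}}\quad\text{(gradient scale)},\qquad
G_t:=\bigl(H_0+H_1f_1(y_t)\bigr)d_t\quad\text{(loss scale)}.
\]
In both cases $G_t=M^\circ d_t+O(\delta^2)$, so $e_t:=G_t-\nabla f_1(y_t)=o(\delta)$.

Fix a smooth $\beta$ that equals $1$ near $0$ and is supported in the ball about $0$ whose radius is a third of the least distance between $w_0,\dots,w_{n-1}$. Define
\[
f_2(z):=f_1(z)+\sum_{t=0}^{n-1}\ip{e_t}{z-y_t}\,\beta\bigl((z-y_t)/\delta\bigr).
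\]
For small $\delta$ the summands have disjoint supports, so $f_2(y_t)=f_1(y_t)$ and $\nabla f_2(y_t)=G_t\ne0$. The sum is uniformly $o(\delta^2)$ and its Hessian is uniformly $o(1)$. The function $f_2$ differs from $h(z_1)$ only within distance $O(\delta)$ of $y^\circ$, where $h$ is constant. For small $\delta$, we have $f_2>0$ and $\norm{\nabla^2f_2}\le A_0/2$ in that neighborhood. Hence, everywhere,
\[
f_2\ge0,\qquad \norm{\nabla^2f_2}\le(1-\tau)A_0+A_1f_2 .
\]
Fix such a $\delta$, small enough that also $f_2(x_t)<\bar\Delta$ and $\nabla f_2(x_t)\ne0$. Then $(x_t)$ is a periodic orbit for $f_2$, and $f_2$ and $\nabla f_2$ are bounded.

\medskip\noindent\emph{Step 3: the PL condition.}
Fix a smooth even $\eta:\R\to[0,1]$ that is nondecreasing on $[0,\infty)$, with $\eta(0)=0$ and $\eta=1$ on $[1,\infty)$. For small $\lambda>0$, the Hessian of $(z,s)\mapsto\eta(\lambda s)f_2(z)$ has norm at most
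\[
(1-\tau/2)A_0+A_1\eta(\lambda s)f_2(z),
\]
because its entries involving $s$ are uniformly $O(\lambda)$. Fix such a $\lambda$.

Choose a smooth $\psi:\R^3\to[0,1]$ with compact support in the open set $\{\nabla f_2(z)\ne0,\ s>1/\lambda\}$, equal to $1$ near all the points $(x_t,2/\lambda)$ and $(y_t,2/\lambda)$. For $\nu>0$ put
\[
f(z,s):=\eta(\lambda s)f_2(z)+\nu s^2\bigl(1-\psi(z,s)\bigr).
\]
Then $f\ge\eta(\lambda s)f_2(z)\ge0$ and $f(z,0)=0$. The second term has Hessian uniformly $O(\nu)$, so $\norm{\nabla^2f}\le A_0+A_1f$ for small $\nu$. Near the listed points $f(z,s)=f_2(z)$, so $(x_t,2/\lambda)$ is a periodic orbit with the required properties.

Off the support of $\psi$ we have $s\,\partial_sf\ge2\nu s^2$. We also have $f\le Cs^2$ for a constant $C$, since $\eta(0)=\eta'(0)=0$ and $f_2$ is bounded. Thus $\norm{\nabla f}^2\ge4\nu^2f/C$ there. On the compact support of $\psi$, the function $f$ is bounded, and $\nabla_zf=\nabla f_2-\nu s^2\nabla_z\psi$ is bounded away from zero for small $\nu$. So $f$ satisfies the PL condition.
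\end{proof}

\subsection{Descent and alignment}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Put $G:=\norm{\nabla f(x)}$, which is positive because $q(z)<0$.

\emph{Gradient scale.} Let $L'>M(x)$ and $c:=x-\nabla f(x)/L'$. Let $\mathcal C$ be the closed ball with center $c$ and radius $G/L'$, which contains $x$. Let $w$ maximize $f(w)-\frac{L'}2\norm{w-c}^2$ over $\mathcal C$. First-order optimality gives $\nabla f(w)=(L'+\lambda)(w-c)$ for some $\lambda\ge0$, with $\lambda=0$ if $w$ is interior. With $\Pi$ as in Lemma~\ref{lem:lip}, it follows in either case that $\Pi\nabla f(w)=L'(w-c)$. Also $\Pi\nabla f(x)=L'(x-c)$. Lemma~\ref{lem:lip} now gives $L'\norm{w-x}\le M(x)\norm{w-x}$, so $w=x$.

Since $q(z)<0$, we have $z\in\mathcal C$ for $L'$ close to $M(x)$. The maximality of $x$ then yields
\[
f(z)-f(x)\le\frac{L'}2\bigl(\norm{z-c}^2-\norm{x-c}^2\bigr)=\ip{\nabla f(x)}{z-x}+\frac{L'}2\norm{z-x}^2 .
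\]
Let $L'\downarrow M(x)$.

\emph{Loss scale.} We use the standard first-exit argument. Let $z_s:=x+s(z-x)$ and $\varphi(s):=f(z_s)-f(x)$, so that $\varphi'(0)<0$. Let $s_1$ be the first zero of $\varphi$ in $(0,1]$, or $s_1:=1$ if there is none. On $[0,s_1]$ we have $M(z_s)\le M(x)$. Taylor's formula and the convexity of $q$ give $\varphi(s_1)\le q(z_{s_1})\le s_1q(z)<0$. Hence there is no zero, and $\varphi(1)\le q(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
Let $e:=V(x)/v$ and $r:=\rho v$, so that $y=x+re$. For $s\in[0,r]$ write
\[
g(s):=\nabla f(x+se),\qquad m(s):=M(x+se),\qquad p(s):=\ip{g(s)}e .
\]
Then $p(0)=vm(0)$ and $P=vp(r)/m(r)$. In each case we show that $p\ge0$ on $[0,r]$, which gives $f(y)\ge f(x)$. For $b\ge0$ define the ball
\[
\mathcal B(b):=\bigl\{w:\norm w^2\le b\ip we\bigr\}=\bigl\{w:\norm{w-\tfrac b2e}\le\tfrac b2\bigr\}.
\]
These balls increase with $b$. By the triangle inequality, $\mathcal B(b_1)+\mathcal B(b_2)\subseteq\mathcal B(b_1+b_2)$, and likewise for integrals. The middle inequality in \eqref{eq:align} says that $V(y)\in\mathcal B(v+r)$.

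\medskip\noindent\emph{Case (a).}
Lemma~\ref{lem:lip} gives $\norm{V(x+se)-ve}\le s$. Hence $p(s)/m(s)\ge v-s\ge0$ and $P\ge(1-\rho)v^2$. Moreover, $V(y)\in(v-r)e+\mathcal B(2r)\subseteq\mathcal B(v+r)$.

\medskip\noindent\emph{Case (b).}
Replacing $f$ by $f(\cdot/\sqrt{H_1})$ changes the constants to $(H_0/H_1,1)$ and multiplies points and scaled gradients by $\sqrt{H_1}$. So we may assume $H_1=1$. Then $v=u$, $m'=p$, $\norm{g'}\le m$ and $r\le\arctan u<\pi/2$. From $(p/m)'\ge-1-(p/m)^2$ we obtain
\[
\arctan\frac{p(s)}{m(s)}\ge\arctan u-s\ge0 .
\]
This proves the lower bound on $P$. It also shows that $p\ge0$, so $m$ is nondecreasing on $[0,r]$.

Let $w:=g'+me$. Then $w(s)\in\mathcal B(2m(s))\subseteq\mathcal B(2m(r))$. Decompose $w=ae+w_\perp$, where $a=m''+m\ge0$ and $w_\perp\perp e$. The function $m'(s)\cos(r-s)-m(s)\sin(r-s)$ has derivative $a(s)\cos(r-s)$, so
\[
p(r)=m(0)(u\cos r-\sin r)+\int_0^ra(s)\cos(r-s)\,ds .
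\]
The component of $g(r)$ orthogonal to $e$ is $\int_0^rw_\perp$. Therefore
\[
g(r)=m(0)(u\cos r-\sin r)\,e+\int_0^r\tilde w(s)\,ds,\qquad \tilde w(s):=a(s)\cos(r-s)\,e+w_\perp(s).
\]
Since $\norm{\tilde w}^2\le\norm w^2\le2m(r)a$, we have $\tilde w(s)\in\mathcal B(2m(r)\sec(r-s))$. Also $u\cos r-\sin r\ge0$ and $m(0)\le m(r)$. Dividing by $m(r)$ gives $V(y)\in\mathcal B(b)$, where
\begin{align*}
b&:=u\cos r-\sin r+2\int_0^r\sec s\,ds\\
&\le u\cos r-\sin r+r+\tan r
=u+r-(1-\cos r)(u-\tan r)\le u+r .
\end{align*}
Here we used $2\sec s\le1+\sec^2s$ and $\tan r\le u$.

\medskip\noindent\emph{Case (c).}
From $0\preceq\nabla^2f\preceq M\,\mathrm{Id}$ we get $p'\ge0$ and $\norm{g'}^2\le mp'$. In particular $p\ge p(0)>0$, so $g$ does not vanish and $\Phi:=\norm g/\sqrt m$ is $C^1$. For the loss scale, $m$ is nondecreasing. For the gradient scale, $\Phi'=\bigl(1-L_1\norm g/(2m)\bigr)\norm g'/\sqrt m$. In both cases $\Phi'\le\norm{g'}/\sqrt m\le\sqrt{p'}$. Since $\Phi(0)^2=vp(0)$, two applications of the Cauchy--Schwarz inequality give
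\[
\Phi(r)\le\sqrt{vp(0)}+\sqrt{r\,(p(r)-p(0))}\le\sqrt{(v+r)\,p(r)} .
\]
Squaring and dividing by $m(r)$ yields $\norm{V(y)}^2\le(1+\rho)P$.

For the gradient scale, $(\sqrt m)'\le\frac12L_1\sqrt{p'}$ and $m(0)=p(0)/v$. The same two steps give $m(r)\le(1/v+L_1^2r/4)\,p(r)$. For the loss scale, $m(r)\le m(0)+H_1rp(r)\le(1/v+H_1r)\,p(r)$. These are the stated lower bounds on $P$.

\medskip\noindent\emph{Descent.}
If $V(y)=0$, then \eqref{eq:step} is trivial. Otherwise $P>0$ by \eqref{eq:align}, and $z:=x-\gamma V(y)$ satisfies
\[
q(z)=M(x)\Bigl(-\gamma P+\frac{\gamma^2}2\norm{V(y)}^2\Bigr)\le-\gamma\theta M(x)P<0 .
\]
Lemma~\ref{lem:descent} completes the proof.
\end{proof}

\section{\texorpdfstring{Proofs for Section~\ref{sec:rates}}{Proofs for Section 3}}
\label{app:rates}

Write $P_t:=\ip{V(x_t)}{V(y_t)}$. Whenever Theorem~\ref{thm:align} applies at $x_t$,
\begin{equation}
\Delta_t-\Delta_{t+1}\ge\gamma\theta M(x_t)P_t\ge
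\max\biggl\{\gamma\theta\alpha\frac{\norm{\nabla f(x_t)}^2}{M(x_t)},\ \frac\gamma KM(x_t)\norm{V(y_t)}^2\biggr\}.
\label{eq:decrease}
\end{equation}
For large $\rho$ the distance to a minimizer can increase. The next lemma bounds each increase by the decrease of the objective.

\begin{lemma}
\label{lem:dist}
Let $f$ be convex with a minimizer $x_\star$, and let $\theta>0$. For either scale,
\[
\norm{x_{t+1}-x_\star}^2\le\norm{x_t-x_\star}^2-2\gamma\frac{\Delta(y_t)}{M(y_t)}+2(K-1)\frac{\Delta_t-\Delta_{t+1}}{M(x_t)} .
\]
\end{lemma}

\begin{proof}
Since $x_t=y_t-\rho V(x_t)$, the squared distance changes by
\[
-2\gamma\ip{V(y_t)}{y_t-x_\star}+2\gamma\rho P_t+\gamma^2\norm{V(y_t)}^2 .
\]
By convexity, the inner product is at least $\Delta(y_t)/M(y_t)$. By \eqref{eq:align}, the last two terms sum to at most $\gamma(2\rho+\gamma(1+\rho))P_t=2(K-1)\gamma\theta P_t$. Now apply the first inequality in \eqref{eq:decrease}.
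\end{proof}

\subsection{The gradient scale}

\begin{proof}[Proof of Theorem~\ref{thm:L}]
We use that $s/(L_0+bs)$ and $s^2/(L_0+bs)$ increase in $s\ge0$ for every $b\ge0$.

(i) Let $s:=\min_{t<T}\norm{\nabla f(x_t)}$. Summing \eqref{eq:decrease} with $\alpha=1-\rho$ gives $s^2\le\Delta_0(L_0+L_1s)/(cT)$. For $A,B\ge0$, the inequality $s^2\le A+Bs$ implies $s\le\sqrt A+B$, which is the claim.

(ii) By \eqref{eq:decrease}, $\Delta_t$ is nonincreasing. We first note that
\begin{equation}
\int_0^{\Delta_0}\frac{dz}{L_0+L_1z/R}\le R^2 .
\label{eq:intL}
\end{equation}
For $L_1=0$ this follows from $\Delta_0\le L_0R^2/2$. For $L_1>0$, convexity and Lemma~\ref{lem:known} give $L_0+L_1\Delta_0/R\le M_L(x_0)\le L_0e^{L_1R}$. The integral equals $(R/L_1)\log\bigl(1+L_1\Delta_0/(L_0R)\bigr)$, so it is at most $R^2$.

Let $R_n:=\max_{t\le n}\norm{x_t-x_\star}\ge R$. For $t\le n$, convexity gives $\norm{\nabla f(x_t)}\ge\Delta_t/R_n$, and hence $M(x_t)\ge(R/R_n)(L_0+L_1\Delta_t/R)$. By \eqref{eq:intL},
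\[
\sum_{t<n}\frac{\Delta_t-\Delta_{t+1}}{M(x_t)}\le RR_n .
\]
Summing Lemma~\ref{lem:dist} up to an index that attains $R_n$ gives $R_n^2\le R^2+2(K-1)RR_n\le(2K-1)RR_n$. Thus $\bar R\le(2K-1)R$.

With $v=\norm{V(x_t)}$ we have $L_1v\le1$, so $M(x_t)L_1^2v^2\le L_1\norm{\nabla f(x_t)}$. Case (c) of Theorem~\ref{thm:align} and \eqref{eq:decrease} now give
\[
\Delta_t-\Delta_{t+1}\ge\frac{\gamma\theta\norm{\nabla f(x_t)}^2}{L_0+(1+\rho/4)L_1\norm{\nabla f(x_t)}}
\ge\frac{\gamma\theta\Delta_t^2}{L_0\bar R^2+(1+\rho/4)L_1\bar R\Delta_t}.
\]
Apply Lemma~\ref{lem:seq}.

(iii) Put $s:=\sqrt{2\mu\Delta_t}$. Since $f(y_t)\ge f(x_t)$, the PL condition bounds the gradient norms at both $x_t$ and $y_t$ below by $s$. Hence $M(x_t)\ge L_0+L_1s$ and $\norm{V(y_t)}\ge s/(L_0+L_1s)$. The second entry of the maximum in \eqref{eq:decrease} gives
\[
\Delta_t-\Delta_{t+1}\ge\frac\gamma K\cdot\frac{2\mu\Delta_t}{L_0+L_1\sqrt{2\mu\Delta_t}},
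\]
and Lemma~\ref{lem:seq} applies.
\end{proof}

\subsection{The loss scale}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
Suppose first that $\rho\le\rho_H(\Delta_0)$. We check that \eqref{eq:decrease} holds for all $t$ with $\alpha=\alpha_H$. For $H_1=0$ this is case (a) of Theorem~\ref{thm:align}. Let $H_1>0$, and suppose that $\Delta_t\le\Delta_0$. By \eqref{eq:Vbound}, $u:=\sqrt{H_1}\norm{V(x_t)}\le u_0$. Since $\arctan(u)/u$ is decreasing, case (b) applies, with
\begin{equation}
\alpha=\frac{1-\tan(\rho u)/u}{1+u\tan(\rho u)} .
\label{eq:alpha}
\end{equation}
On $(0,u_0]$ the numerator is nonnegative and nonincreasing in $u$, and the denominator is nondecreasing. So $\alpha\ge\alpha_H$. Also $\Delta_{t+1}\le\Delta_t$, which continues the induction.

(i) Sum \eqref{eq:decrease} over $t<T$, and use $M(x_t)\le H_0+H_1\Delta_0$.

(ii) Now $\rho$ is arbitrary and case (c) applies. Define
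\[
I(x):=\int_0^{\Delta(x)}\frac{dz}{H_0+H_1z}.
\]
Then $\nabla I=V$ and $\nabla^2I=\nabla^2f/M-H_1VV^\top\preceq\mathrm{Id}$. Both $I$ and $\nabla I$ vanish at $x_\star$, so $I(x_0)\le R^2/2$. By \eqref{eq:Vbound}, also $I(x_0)\le RH_1^{-1/2}$. Since $\Delta_t$ is nonincreasing,
\[
\sum_{t<T}\frac{\Delta_t-\Delta_{t+1}}{M(x_t)}\le I(x_0).
\]
The map $z\mapsto z/(H_0+H_1z)$ is strictly increasing, and $\Delta(y_t)\ge\Delta_t\ge\Delta_T$ for $t<T$. Summing Lemma~\ref{lem:dist} therefore gives
\[
2\gamma T\,\frac{\Delta_T}{H_0+H_1\Delta_T}\le R^2+(K-1)R\min\{R,2H_1^{-1/2}\}.
\]
For the stated $T$ this implies $\Delta_T/(H_0+H_1\Delta_T)\le\eps/(H_0+H_1\eps)$, that is, $\Delta_T\le\eps$.

(iii) We have $\nabla\log M=H_1V$ and $\norm{y_t-x_t}=\rho\norm{V(x_t)}$, so \eqref{eq:Vbound} gives $M(y_t)\le e^\rho M(x_t)$. By the PL condition at $y_t$ and $\Delta(y_t)\ge\Delta_t$,
\[
M(x_t)\norm{V(y_t)}^2\ge e^{-\rho}\,\frac{2\mu\Delta(y_t)}{M(y_t)}\ge e^{-\rho}\,\frac{2\mu\Delta_t}{H_0+H_1\Delta_t}.
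\]
Insert this in \eqref{eq:decrease} and apply Lemma~\ref{lem:seq}.
\end{proof}

\begin{proof}[Proof of the comparison in Remark~\ref{rem:compare}]
If $\chi>0$, then $0<2-e^\rho\le1$, and
\[
\chi\le2-e^\rho-\gamma(1+\rho)/2\le(2-e^\rho)\theta .
\]
So $\theta>0$, $\rho<\log2<\pi/4$ and $e^{-\rho}\chi\le\theta(2e^{-\rho}-1)$. On $[0,\pi/4]$ the function $A(\rho):=\tan(\pi/4-\rho)$ satisfies $A'=-(1+A^2)\ge-(1+A)$, whence $A\ge2e^{-\rho}-1$. The monotonicity of \eqref{eq:alpha} on $(0,1]$ gives $1-\rho\ge\alpha_H\ge A$. Finally, $e^{-\rho}/(1+\rho)\ge e^{-2\rho}\ge2e^{-\rho}-1$.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Corollary~\ref{cor:regions}]
Sufficiency follows from Theorems~\ref{thm:L} and~\ref{thm:H}, because $\rho_H(\Delta_0)>\pi/4$. The quadratic in Proposition~\ref{prop:fail}(i) belongs to all three classes, so $\gamma(1+\rho)<2$ is always necessary. In the nonconvex and PL classes, Theorem~\ref{thm:cycle} excludes $\rho>1$ for $M_L$. With $H_1>0$ and $\bar\Delta$ large, it excludes $\rho>\pi/4$ for $M_H$. Proposition~\ref{prop:fail}(ii) excludes $\rho=1$ in the nonconvex class.
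\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An example $f$ for the constants $(1,H_1R^2)$, radius $1$ and accuracy $\eps/(H_0R^2)$ gives the general example $H_0R^2f(x/R)$, with the same $N$. So assume $H_0=R=1$ and $\eps\le10^{-5}$. Set
\[
k:=\frac{\sqrt{H_1}}2,\quad \ell:=\min\{1,H_1^{-1/2}\},\quad B:=\max\{1,\sqrt{10^{-5}\rho\ell}\},\quad \lambda:=\frac1{16B},\quad \sigma:=\frac{4\eps}B .
\]
Expressions in $k$ are read as limits when $k=0$. The objective will contain a term that vanishes at the early iterates but is active at their perturbed points. This term pushes the second coordinate out to $B$, from where the return is slow.

\medskip\noindent\emph{Step 1: the objective.}
Let $E(w):=(\cosh kw-1)/k^2$, so that $E''=1+k^2E$. Define $F$ and $G$, with value and derivative zero at the origin, by
\[
F''(a)=\tfrac14E''(\min\{|a|,1\})\min\{1,(2-|a|)_+\},\qquad
G''(w)=\tfrac14E''((w-1)_+)\min\{1,w_+\}.
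\]
Both are convex, nonnegative and $C^2$. We have $F=E/4$ on $[-1,1]$ and $|F'|\le E'(2)/4$ everywhere. The function $G$ vanishes on $(-\infty,0]$, and for $w\ge1$ it satisfies $G(w)\ge E(w-1)/4$ and $G'(w)\ge E'(w-1)/4$. It follows that $F''\le\frac14+k^2F$ and $G''\le\frac14+k^2G$.

Let $S(b):=\sigma\sqrt{b^2+16\sigma^2}-4\sigma^2$. Then $0<S''\le\frac14$, $|S'|\le\sigma$ and $\sigma|b|-4\sigma^2\le S(b)\le\sigma|b|$. Put
\[
f(a,b):=F(a)+G(\lambda a-b)+S(b).
\]
This function is convex, and its minimum $0$ is attained only at the origin. It satisfies \eqref{eq:H}, because
\[
\norm{\nabla^2f}\le F''+2G''+S''\le1+2k^2f\le1+H_1f .
\]
Write $x_t=(a_t,b_t)$. If $B=1$, start at $x_0=(0,1)$ and go to Step~3. Otherwise $\rho\ell=10^5B^2$, and we start at $x_0=(\frac12,\frac12)$.

\medskip\noindent\emph{Step 2: the outward drift.}
Let $x=(a,b)$ lie in $\mathcal D:=[\frac14,\frac12]\times[\frac12,B]$. The term $G$ vanishes near $x$, and $f(x)\ge F(\frac14)\ge\frac1{128}>\eps$. Since $4k^2S(b)\le16\eps k^2\le k^2/32\le\cosh ka$,
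\[
\cosh ka\le M(x)=\cosh ka+4k^2S(b)\le2\cosh ka .
\]
Using $\tanh z\ge\frac34\min\{z,1\}$ and $\cosh z\ge\max\{1,z\}$ for $z\ge0$, the coordinates of $V(x)$ satisfy
\[
V_1\ge\frac{\tanh(k/4)}{8k}\ge\frac\ell{50},\qquad
0\le V_2\le\frac\sigma{\cosh(k/4)}\le8\sigma\ell\le\frac\ell{1600B}.
\]
At the perturbed point $y$, the argument of $G$ is therefore
\[
w=\lambda(a+\rho V_1)-b-\rho V_2\ge\frac{\rho\ell}{1600B}-B\ge32B+1 .
\]
As $E'$ is convex on $[0,\infty)$ and $E'(0)=0$, we get $G'(w)\ge E'(32B)/4\ge E'(2)/(4\lambda)$. Thus $\lambda G'(w)\ge\sup|F'|$, and $G'(w)\ge8B\ge2\sigma$. The first coordinate of $y$ is positive, so
\[
0<\partial_af(y)\le2\lambda G'(w),\qquad -\partial_bf(y)\ge G'(w)/2 .
\]
Every step from $\mathcal D$ consequently satisfies $0<a_t-a_{t+1}\le4\lambda(b_{t+1}-b_t)$. Since $4\lambda B=\frac14$, summing shows that $a$ cannot fall below $\frac14$ while $b\le B$. Hence either the iterates stay in $\mathcal D$ forever, in which case the claim holds, or the first iterate outside $\mathcal D$ has $b_t>B$.

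\medskip\noindent\emph{Step 3: the slow return.}
If $b_t\ge B/2$, then $\Delta_t\ge S(B/2)\ge2\eps-64\eps^2>\eps$. By convexity $f(y_t)\ge f(x_t)$, so $M(y_t)\ge1+H_1\eps$. Since $\partial_bf\le\sigma$ everywhere,
\[
b_{t+1}\ge b_t-\frac{\gamma\sigma}{1+H_1\eps}.
\]
Starting from an iterate with $b_t\ge B$, we thus have $\Delta_{t+j}>\eps$ for all integers $j$ with
\[
0\le j\le\frac{B(1+H_1\eps)}{2\gamma\sigma}=\frac{B^2}{8\gamma}\Bigl(\frac1\eps+H_1\Bigr).
\]
All earlier iterates lie in $\mathcal D$, where the gap also exceeds $\eps$. Finally, $1+\rho\ell\le(1+10^5)B^2$, so the last expression is at least $10^{-6}N$.
\end{proof}

\end{document}
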